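\documentclass[smallextended]{svjour3}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\STAB}{\operatorname{STAB}}
\newcommand{\COR}{\operatorname{COR}}
\newcommand{\mini}{\mathop{\mbox{minimize}}}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Lower Bounds for Clarke Stationarity of ReLU Network Surrogates in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Stationarity of ReLU Surrogates}
\institute{}
\maketitle

\begin{abstract}
We study Clarke stationarity for optimization problems that contain a ReLU network, at points where the neurons with zero input (the kinks) are in general position. Yang, Balaprakash, and Leyffer proposed a product formula for the generalized gradient at such points and used it to identify stationarity with strong stationarity of a complementarity formulation. We determine when the formula holds for a scalar output, show that it can fail with two hidden layers, and prove lower bounds on its possible replacements.
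Testing stationarity in general position is NP-complete with two hidden layers, although local minimality can be tested there in polynomial time. With $2q+2$ layers it is NP-hard to distinguish a stationary point from one whose generalized gradient lies within $0.95^q$ of a fixed unit vector. At a point with $k$ kinks, a linear extended formulation of the generalized gradient can require $2^{\Omega(k/\log k)}$ inequalities.
We then consider two hidden layers with Gaussian weights, at a point chosen independently of the output weights and of the weights leaving its kinks. If the layers have $k_1$ and $k_2$ kinks and the second has $m\ge3$ active neurons, the formula fails with probability at most $k_1k_2/\sqrt m$. As $R=\min\{k_1,k_2,k_1k_2/\sqrt m\}$ grows, every linear extended formulation needs $2^{R^{\Omega(1)}}$ inequalities with probability tending to one.
\subclass{49J52 \and 90C33 \and 90C60 \and 68T07}
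\end{abstract}

\section{Introduction and Background}\label{sec:intro}

A local solver for a problem with an embedded deep neural network (DNN) needs a way to recognize stationary points. We examine this task for the simplest such problem,
\begin{equation}\label{eq:problem}
  \mini_{x\in\R^n}\ \varphi(x)-v^Tx,\qquad \varphi(x)=d^T\,\text{DNN}(x),
\end{equation}
where $d$ and $v$ are given vectors and $\text{DNN}(x)=x^L$ is computed by $L$ hidden layers:
\begin{equation}\label{eq:dnn}
  x^0=x,\qquad x^\ell=\ReLU\big((W^\ell)^Tx^{\ell-1}+b^\ell\big),\quad \ell=1,\dots,L .
\end{equation}
Here $\ReLU(t)=\max\{t,0\}$ acts on each component. A point $x^*$ is \emph{stationary} if $v\in\partial\varphi(x^*)$, where the generalized gradient $\partial\varphi(x^*)$ is the convex hull of all limits of gradients at nearby points \cite{Clarke}.

At $x^*$ we call a neuron \emph{active}, \emph{inactive}, or a \emph{kink} if its input is positive, negative, or zero, respectively. Let $k$ be the number of kinks. For $\kappa\in[0,1]^k$, let $D^\ell(\kappa)$ be the diagonal matrix for layer $\ell$ with entry $1$ at an active neuron, $0$ at an inactive neuron, and $\kappa_i$ at kink $i$. Formal use of the chain rule gives
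\begin{equation}\label{eq:formula}
  g(\kappa)=W^1D^1(\kappa)\cdots W^LD^L(\kappa)\,d,\qquad S=\{g(\kappa):\kappa\in[0,1]^k\}.
\end{equation}
The \emph{normal} of a kink $i$ in layer $\ell$, with incoming weight vector $w_i$, is $a_i=W^1D^1(0)\cdots W^{\ell-1}D^{\ell-1}(0)\,w_i$. All our results concern points that satisfy the following condition.

\begin{assumption}[General position]\label{ass:gp}
The normals $a_1,\dots,a_k$ of the kinks at $x^*$ are linearly independent.
\end{assumption}

This is the genericity hypothesis of Yang, Balaprakash, and Leyffer \cite[Proposition~2]{YBL}; we refer throughout to the November 2021 version of their paper. Applied to \eqref{eq:problem} under this hypothesis, their Proposition~1 gives the \emph{product formula} $\partial\varphi(x^*)=S$. Their Theorem~2 states that stationarity is equivalent to strong stationarity of the mathematical program with complementarity constraints (MPCC)
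\begin{equation}\label{eq:mpcc}
  \mini_{x^0,\dots,x^L}\ d^Tx^L-v^Tx^0\quad\text{subject to}\quad
  0\le x^\ell\ \perp\ x^\ell-(W^\ell)^Tx^{\ell-1}-b^\ell\ge0,\quad \ell=1,\dots,L .
\end{equation}
One direction of each statement is correct: strong stationarity implies $v\in S$ \cite[Proposition~5]{YBL}, and $v\in S$ implies stationarity. The converses fail on small examples. Our question is whether a different formula or a different reformulation could characterize stationarity in general position at a comparable cost.

We measure cost by running time and by size. The \emph{extension complexity} $\xc(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system, with any number of variables and equations, whose solution set maps affinely onto $Q$. It does not increase when we pass to a face or an affine image.

\paragraph{Outline and Contributions.}
In Section~\ref{sec:structure} we show that the product formula holds exactly when no kink has a sensitivity that changes sign. We also show that an MPCC whose strong stationarity conditions at a fixed lifted point describe $\partial\varphi(x^*)$ needs at least $\xc(\partial\varphi(x^*))/2$ constraints.

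In Section~\ref{sec:worst} we prove that testing stationarity under Assumption~\ref{ass:gp} is NP-complete for $L=2$ and that $\xc(\partial\varphi(x^*))$ can be $2^{\Omega(k/\log k)}$ (Theorem~\ref{thm:np}). Both difficulties are absent for $L=1$. With $O(\log(1/\varepsilon))$ layers, the test remains hard even if every generalized gradient of a nonstationary instance is within $\varepsilon$ of the same unit vector (Theorem~\ref{thm:gap}).

In Section~\ref{sec:random} we show that large extension complexity does not require specially designed weights (Theorem~\ref{thm:random}). Consider a Gaussian network with $n$ inputs and two hidden layers of width $n$, and a point with $k'$ kinks in each layer and $\Theta(n)$ active neurons in the second. The point must be chosen independently of $d$ and of the weights leaving its kinks. If $k'=o(n^{1/4})$, the product formula holds with high probability. If $k'\ge n^{1/4+\varepsilon}$, the extension complexity is at least $2^{n^{\varepsilon/52}}$ with high probability. We also find the limiting probability that the formula holds at the threshold.

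\paragraph{Related Work.}
Assumption~\ref{ass:gp} is the linear independence kink qualification of Griewank and Walther \cite{GW}, who showed that it makes local minimality of piecewise linear functions decidable in polynomial time. Its counterpart for MPCCs is due to Scheel and Scholtes \cite{SS}. For the training loss of networks with one hidden layer, independence conditions give exact chain rules and efficient stationarity tests \cite{YSJ,TS23}. Jordan and Dimakis \cite{JD} also treat the chain rule for networks in general position.

The closest earlier result is that of Tian and So \cite{TS25}: testing exact or approximate Clarke stationarity of a piecewise affine function is NP-hard. Ye \cite{Ye} proves parameterized versions, and Bolte et al.\ \cite{BBPP} show that detecting nondifferentiability of a ReLU network is NP-hard. These results do not impose general position. The negative instances in \cite{TS25,BBPP} are affine near the test point because their nonsmooth terms cancel, and under Assumption~\ref{ass:gp} such instances can be recognized at once (see Section~\ref{sec:gradient}). To our knowledge, hardness in general position was not known.

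Maximizing a gradient norm over activation patterns is known to be hard \cite{SV}, and its connection with maximum cut \cite{WPJ} underlies the building block in Section~\ref{sec:deep}. Our size bounds rest on the lower bounds of G\"o\"os, Jain, and Watson \cite{GJW} and of Braun, Fiorini, Pokutta, and Steurer \cite{BFPS}. Extension complexity has been studied for stable set polytopes of random graphs \cite{BFP} and in connection with networks that compute support functions \cite{HL,BHKL}. We know of no earlier bound for the generalized gradient of a random network. Our proof borrows the idea of approximation by random features \cite{RR}.

\section{Stationarity in General Position}\label{sec:structure}

In this section we express $\partial\varphi(x^*)$ and $S$ in common coordinates and compare them.

\subsection{Computing the Generalized Gradient}\label{sec:gradient}

Number the kinks layer by layer, let $z_i$ be the input of kink $i$, and write $h=x-x^*$. The other neurons keep their status near $x^*$. Eliminating them gives the abs-normal form of \cite{GW}, written here with ReLUs:
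\begin{equation}\label{eq:local}
  z=A^Th+C\,\ReLU(z),\qquad \varphi(x)=\varphi(x^*)+g_0^Th+c^T\ReLU(z).
\end{equation}
Here $A=[a_1\cdots a_k]$, $g_0=g(0)$, and $C$ is strictly lower triangular. For $\kappa\in[0,1]^k$, define $\nu(\kappa)\in\R^k$ by the backward recursion
\begin{equation}\label{eq:back}
  \nu_i=\kappa_i\,\lambda_i(\nu),\qquad \lambda_i(\nu)=c_i+\sum_{j>i}C_{ji}\nu_j,\qquad i=k,\dots,1 .
\end{equation}
We call $\lambda_i$ the \emph{sensitivity} of kink $i$, and we set
\[
  M=\{\nu(\kappa):\kappa\in[0,1]^k\},\qquad P=\conv\{\nu(\kappa):\kappa\in\{0,1\}^k\}.
\]
The first step of the next proof recovers \cite[Proposition~3]{YBL}.

\begin{lemma}\label{lem:gradient}
Under Assumption~\ref{ass:gp},
\[
  S=g_0+AM,\qquad \partial\varphi(x^*)=\conv\{g(\kappa):\kappa\in\{0,1\}^k\}=g_0+AP=\conv S .
\]
In particular, $\xc(\partial\varphi(x^*))=\xc(P)$.
\end{lemma}

\begin{proof}
Since $A^T$ is surjective, the equation $A^Th=z-C\ReLU(z)$ has a solution with $\|h\|=O(\|z\|)$ for every $z$. Hence each of the $2^k$ strict sign patterns of $z$ occurs arbitrarily close to $x^*$. The affine pieces of $\varphi$ at $x^*$ therefore have exactly the gradients $g(\kappa)$ with $\kappa\in\{0,1\}^k$, and $\partial\varphi(x^*)$ is their convex hull.

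Let $D=\diag(\kappa)$. Replacing $\ReLU(z)$ by $Dz$ in \eqref{eq:local} and differentiating gives
\[
g(\kappa)=g_0+A(I-DC^T)^{-1}Dc=g_0+A\nu(\kappa).
\]
The map $\nu$ is affine in each $\kappa_i$ separately, so $M\subset P$ and $\conv M=P$. The last claim holds because $A$ is injective.
\qed\end{proof}

Two questions are easy in these coordinates. First, $\varphi$ is affine near $x^*$ if and only if $P=\{0\}$, that is, $c=0$. Second, a local minimizer of \eqref{eq:problem} must have $v=g_0+A\nu$ for some $\nu$. The objective then equals $\sum_i(\lambda_i(\nu)\ReLU(z_i)-\nu_iz_i)$ up to a constant, so $x^*$ is a local minimizer exactly when $0\le\nu_i\le\lambda_i(\nu)$ for all $i$. This is the test of \cite{GW}.

\subsection{Exactness of the Product Formula}

We use the following convention in all constructions. A quantity $t$ that vanishes at $x^*$ is carried through a layer by the active neuron $\ReLU(t+1)$. The added constant is removed by the next bias or, after the last layer, ignored. Thus formulas in which a variable skips layers describe networks of the form \eqref{eq:dnn} near $x^*$, with no additional kinks.

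For $\varphi(x)=-\ReLU(x)$ and $v=0$, the origin is stationary but not strongly stationary, which is the familiar difference between the two concepts. The product formula is still correct in that case. It fails at the origin for the two-layer network
\[
  \varphi(x)=\ReLU\big(x_2+2\ReLU(x_1)\big)-\ReLU(x_1).
\]
Here $A=I$ and $g(\kappa)=(\kappa_1(2\kappa_2-1),\kappa_2)$. The set $S$ contains $(0,0)$ and $(1,1)$ but not their midpoint, so the convexity asserted in the proof of \cite[Proposition~1]{YBL} does not hold.

In this example the sensitivity $2\kappa_2-1$ of the first kink changes sign. We call kink $i$ \emph{indefinite} if $\lambda_i$ takes both positive and negative values on $M$, and we let $r$ be the number of indefinite kinks.

\begin{proposition}\label{prop:exact}
Under Assumption~\ref{ass:gp}, we have $\partial\varphi(x^*)=S$ if and only if $r=0$. Moreover, $\xc(\partial\varphi(x^*))\le(2k+1)2^r$.
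\end{proposition}

\begin{proof}
By \eqref{eq:back}, $M$ consists of the vectors $\nu$ for which every $\nu_i$ lies between $0$ and $\lambda_i(\nu)$. It is thus the union of the polytopes
\[
  \{\nu:0\le\sigma_i\nu_i\le\sigma_i\lambda_i(\nu),\ i=1,\dots,k\},\qquad\sigma\in\{-1,1\}^k.
\]
If kink $i$ is not indefinite, one value of $\sigma_i$ suffices. Hence $M$ is a union of at most $2^r$ polytopes with $2k$ inequalities each. The disjunctive formulation of Balas \cite{Balas} describes their convex hull with $(2k+1)2^r$ inequalities. If $r=0$, then $M$ is convex and the formula holds.

Now let kink $i$ be indefinite, with $\lambda_i(\nu(\kappa))>0>\lambda_i(\nu(\kappa'))$. These values do not depend on the $i$th components of $\kappa$ and $\kappa'$, so we may take $\kappa_i=1$ and $\kappa_i'=0$. Some point strictly between $\nu(\kappa)$ and $\nu(\kappa')$ has $\lambda_i=0$ and $\nu_i>0$. It belongs to $P$ but not to $M$.
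\qed\end{proof}

If $L=1$, then $C=0$ and $r=0$, so the formula holds and stationarity can be tested by a small linear program.

\subsection{Alternative Complementarity Formulations}

One might try to restore the equivalence in \cite[Theorem~2]{YBL} by changing \eqref{eq:mpcc}. Extension complexity limits every such attempt in which the lifted point is independent of $v$, as the vector of activations is in \eqref{eq:mpcc}.

\begin{proposition}\label{prop:mpcc}
Consider an MPCC with differentiable data, objective $f(x,y)-v^Tx$, $n_I$ inequalities, $n_C$ complementarity pairs, and any number of equations. Let $f$, the constraints, and a feasible point $(x^*,y^*)$ be independent of $v$. Suppose that, for every $v$, this point is strongly stationary if and only if $v\in\partial\varphi(x^*)$. Then $n_I+2n_C\ge\xc(\partial\varphi(x^*))$.
\end{proposition}

\begin{proof}
At a fixed feasible point, strong stationarity \cite{SS} consists of linear equations in $v$ and the multipliers, together with at most $n_I+2n_C$ sign constraints. By hypothesis this system projects onto $\partial\varphi(x^*)$.
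\qed\end{proof}

The formulation may depend on the network and on $x^*$ in any way. The case $n_C=0$ covers the KKT conditions of smooth nonlinear programs.

\section{Encoding Combinatorial Problems in the Generalized Gradient}\label{sec:worst}

We give two constructions. The first uses the least possible depth, and the second trades depth for a large gap.

\subsection{Stable Sets with Two Layers}

Let $G=(V,E)$ be a graph, and let $\STAB(G)$ be the convex hull of the incidence vectors of its stable sets. Orient the edges arbitrarily. For $e=(u,w)$ put $B_{ue}=1$ and $B_{we}=-1$, and let the other entries of $B$ be zero. Define
\begin{equation}\label{eq:graphnet}
  \varphi_G(x)=\sum_{u\in V}\ReLU\Big(x_u+\sum_{e\in E}B_{ue}\ReLU(x_e)\Big),\qquad x\in\R^{E\cup V}.
\end{equation}
Near the origin this is a network with $L=2$, with $k=|E|+|V|$ kinks, and with at most $2k$ neurons. Its weights and biases lie in $\{-1,0,1\}$. We have $A=I$, so the normals are even orthonormal.

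\begin{lemma}\label{lem:stab}
The equations $g_e=g_u$, for all $e=(u,w)\in E$, define a face of $\partial\varphi_G(0)$. Its projection onto $\R^V$ is $\STAB(G)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gradient}, $\partial\varphi_G(0)$ is the convex hull of the vectors
\[
  g_u=\kappa_u,\qquad g_e=\kappa_e(\kappa_u-\kappa_w)\quad\text{for }e=(u,w),\qquad\kappa\in\{0,1\}^k.
\]
Each satisfies $g_e\le g_u$, so the equations define a face. The inequality is strict if $\kappa_u=\kappa_w=1$. Thus every generating vector on the face projects to the incidence vector of a stable set. Conversely, if $(\kappa_u)_{u\in V}$ is such an incidence vector, the choice $\kappa_e=\kappa_u$ gives equality for every $e=(u,w)$.
\qed\end{proof}

\begin{theorem}\label{thm:np}
\begin{enumerate}
\item Given rational data for \eqref{eq:problem} and a rational point $x^*$ satisfying Assumption~\ref{ass:gp}, deciding whether $x^*$ is stationary is NP-complete. This remains true for $L=2$, weights and biases in $\{-1,0,1\}$, and orthonormal normals.
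\item There is an infinite family of networks with $L=2$ and $O(k)$ neurons, each with a point $x^*$ that has $k$ kinks in general position, such that $\xc(\partial\varphi(x^*))\ge2^{\Omega(k/\log k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gradient} and Carath\'eodory's theorem, stationarity is certified by $k+1$ binary vectors $\kappa$ whose gradients $g(\kappa)$ contain $v$ in their convex hull. The problem is therefore in NP.

For hardness we use a standard reduction from 3-colorability. Given a graph $H$, let $G$ have the vertices $(u,i)$ with $u\in V(H)$ and $i\in\mathbb Z_3$. Join $(u,i)$ to $(u,j)$ for $i\ne j$, and join $(u,i)$ to $(w,i)$ for each edge $uw$ of $H$. The stable sets of $G$ have at most $|V(H)|$ elements, and those of this size correspond to proper 3-colorings of $H$.

If $H$ has such a coloring, its three cyclic shifts partition the vertices of $G$ into stable sets, so $\frac13\mathbf 1\in\STAB(G)$. Conversely, if $\frac13\mathbf 1\in\STAB(G)$, then some stable set contains at least a third of the vertices of $G$, and $H$ is 3-colorable. By Lemma~\ref{lem:stab}, $\frac13\mathbf 1\in\STAB(G)$ if and only if the origin is stationary for $\varphi_G$ and $v=\frac13\mathbf 1\in\R^k$.

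For the second claim, G\"o\"os, Jain, and Watson \cite[Theorem~1 and the remark after it]{GJW} give graphs of bounded degree with $\xc(\STAB(G))\ge2^{\Omega(|V|/\log|V|)}$. For these graphs $k=O(|V|)$, and Lemma~\ref{lem:stab} gives $\xc(\partial\varphi_G(0))\ge\xc(\STAB(G))$.
\qed\end{proof}

A recent preprint \cite[Main Theorem~4]{BI} gives sparse graphs with $\xc(\STAB(G))=2^{\Omega(|V|)}$. With those graphs the bound becomes $2^{\Omega(k)}$, which matches Proposition~\ref{prop:exact} up to the constant in the exponent.

\subsection{Approximate Stationarity with More Layers}\label{sec:deep}

Solvers test stationarity only up to a tolerance. Composing copies of a block similar to \eqref{eq:graphnet} shows that a tolerance does not remove the difficulty. We use H\aa stad's gap theorem for maximum cut \cite{Hastad,TSSW}, which holds for every ratio above $16/17$. In particular, given a graph with positive rational edge weights and a rational $\gamma>0$, it is NP-hard to distinguish whether the maximum cut weight $\gamma^*$ satisfies $\gamma^*\ge\gamma$ or $\gamma^*\le\frac{17}{18}\gamma$.

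\begin{theorem}\label{thm:gap}
Fix an integer $q\ge1$, and let $e_1$ be the first unit vector. For rational networks with $L=2q+2$ that satisfy Assumption~\ref{ass:gp} at the origin, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item $0\in\partial\varphi(0)$;
\item $\|g-e_1\|_2\le0.95^q$ for all $g\in\partial\varphi(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replace each edge by two opposite arcs of the same weight. For an arc $e=(u,w)$ of weight $\omega_e$, put $B_{ue}=\omega_e$ and $B_{we}=-\omega_e$, with all other entries zero. For a number $\delta>0$ to be chosen, define the two-layer block
\[
  \psi(t;y)=\frac1\gamma\sum_u\ReLU\Big(\delta y_u+\sum_eB_{ue}\ReLU(t+\delta y_e)\Big).
\]
The network has input $x=(t,y^1,\dots,y^q,y_0)\in\R^n$, where $t$ and $y_0$ are scalars, and computes
\[
  t_0=|t|,\qquad t_j=\psi(t_{j-1};y^j)\quad(j=1,\dots,q),\qquad\varphi(x)=t-|t_q+\delta y_0| .
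\]
We write each absolute value as $|z|=2\ReLU(z)-z$, which takes one layer and one kink. Thus $L=2q+2$. Each kink has an input variable of its own that enters no other kink of the same or an earlier layer. So $A$ is triangular with nonzero diagonal, and Assumption~\ref{ass:gp} holds.

Fix a binary $\kappa$. Let $\sigma,\sigma'\in\{-1,1\}$ be the resulting slopes of the first and last absolute values, and let $\kappa^j$ be the part of $\kappa$ that belongs to block $j$. The slope of that block in its first argument is
\[
  Q_j=\frac1\gamma\sum_{e=(u,w)}\omega_e\,\kappa^j_e\,(\kappa^j_u-\kappa^j_w).
\]
Positive terms come from arcs leaving $\{u:\kappa^j_u=1\}$ and negative terms from arcs entering it. Hence $|Q_j|\le\gamma^*/\gamma$, and the value $\gamma^*/\gamma$ is attained. The chain rule gives
\begin{equation}\label{eq:gapgrad}
  g(\kappa)=\big(1-\sigma\sigma'Q_1\cdots Q_q,\ \delta\sigma'\zeta\big),
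\end{equation}
where the vector $\zeta$ depends on $\kappa^1,\dots,\kappa^q$ but not on $\sigma$, $\sigma'$, or $\delta$. Its entries are at most $\Omega^q$ in absolute value, where $\Omega=1+(1+\sum_e\omega_e)/\gamma$. We choose
\[
\delta=\frac{0.95^q-(17/18)^q}{n\,\Omega^q},
\]
which has polynomial encoding length.

If $\gamma^*\le\frac{17}{18}\gamma$, every vector \eqref{eq:gapgrad} is within $0.95^q$ of $e_1$, and Lemma~\ref{lem:gradient} gives the second case. If $\gamma^*\ge\gamma$, choose the $\kappa^j$ so that $Q=Q_1\cdots Q_q\ge1$. The average of \eqref{eq:gapgrad} over the two choices with $\sigma=\sigma'$ is $(1-Q)e_1$. The average over the other two choices is $(1+Q)e_1$. The origin lies between these points, which gives the first case.
\qed\end{proof}

\section{Networks with Random Weights}\label{sec:random}

The networks of Section~\ref{sec:worst} were built from graphs. We now turn to weights that carry no such structure.

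\subsection{The Random Model}

A kink has output zero. The weights that leave it therefore affect neither the status of any neuron at $x^*$ nor any normal $a_i$. The same is true of $d$. We can thus fix the point first and draw these weights afterward.

\begin{assumption}\label{ass:random}
The network has $L=2$, and the following conditions hold:
\begin{enumerate}
\item The point $x^*$ satisfies Assumption~\ref{ass:gp}. The kinks of the first and second layers form sets $E$ and $K$ of sizes $k_1,k_2\ge1$. The active neurons of the second layer form a set $U$ of size $m\ge3$.
\item The entries of $d$ and the weights $w_{ej}$ from neurons $e\in E$ to second-layer neurons $j$ are independent standard Gaussian variables. The point $x^*$ and all other weights and biases are fixed.
\end{enumerate}
\end{assumption}

A fully Gaussian network reduces to this model when we condition on the other parameters, provided that $x^*$ is selected using only those parameters. A different common variance for $d$ or for the $w_{ej}$ only rescales coordinates of $P$.

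Such points exist in ordinary architectures. Take $n$ inputs, two layers of width $n$, and independent standard Gaussian weights and biases. Fix $E$ and $K$ with $k_1,k_2\le n/4$. Since $W^1$ is invertible, we can make the first-layer inputs zero on $E$ and give them arbitrary positive values elsewhere. By Wendel's theorem \cite{Wendel}, the vectors $(w_{ij})_{j\in K}$ with $i\notin E$ positively span $\R^{k_2}$ with probability tending to one. We can then choose the positive values so that all neurons in $K$ are kinks, and the spanning property gives Assumption~\ref{ass:gp}. Each remaining second-layer neuron is active independently with probability $1/2$, so $m=\Theta(n)$ with high probability.

Under Assumption~\ref{ass:random}, the recursion \eqref{eq:back} reads
\begin{equation}\label{eq:twolayer}
  \nu_j=\kappa_jd_j\quad(j\in K),\qquad
  \nu_e=\kappa_e\Big(c_e+\sum_{j\in K}w_{ej}d_j\kappa_j\Big),\quad c_e=\sum_{j\in U}w_{ej}d_j\quad(e\in E).
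\end{equation}
Only kinks in $E$ can be indefinite. We write $d_K$ and $d_U$ for the subvectors of $d$, and we define
\begin{equation}\label{eq:R}
  R=\min\Big\{k_1,\ k_2,\ \frac{k_1k_2}{\sqrt m}\Big\}.
\end{equation}

\begin{lemma}\label{lem:count}
Let Assumption~\ref{ass:random} hold, and put $\alpha=\|d_K\|_1/\|d_U\|_2$. Given $d$, the number $r$ of indefinite kinks is binomial with $k_1$ trials and a success probability $p$ that satisfies $\alpha/\pi-\alpha^3\le p\le\alpha/\pi$.
\end{lemma}

\begin{proof}
Condition on $d$. The rows $(w_{ej})_j$ are independent and identically distributed, so $r$ is binomial. As $\kappa$ ranges over the cube, $\sum_{j\in K}w_{ej}d_j\kappa_j$ ranges over an interval that contains $0$ and has length $\Gamma=\sum_{j\in K}|w_{ej}d_j|$. Kink $e$ is indefinite exactly when $-c_e$ lies in its interior. The variable $c_e$ is independent of the interval and is centered Gaussian with standard deviation $\|d_U\|_2$. Bounding its density on $[-\Gamma,\Gamma]$ gives
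\[
  \Ex\Big[\Gamma-\frac{\Gamma^3}{2\|d_U\|_2^2}\Big]\le\sqrt{2\pi}\,\|d_U\|_2\,p\le\Ex\,\Gamma .
\]
We have $\Ex\,\Gamma=\sqrt{2/\pi}\,\|d_K\|_1$, and Minkowski's inequality gives $\Ex\,\Gamma^3\le2\|d_K\|_1^3$.
\qed\end{proof}

\subsection{Approximating the Correlation Polytope}

For the lower bound we regard $s$ kinks of the second layer as free bits $\tau\in\{0,1\}^s$. By \eqref{eq:twolayer}, the largest possible value of each $\nu_e$ is the ReLU of a random affine function of $\tau$. We will recover all products $\tau_i\tau_j$, up to a small error, from linear combinations of these values.

Let $\COR(s)=\conv\{\tau\tau^T:\tau\in\{0,1\}^s\}$. We use the following theorem of Braun, Fiorini, Pokutta, and Steurer \cite[Section~4, with approximation factor 2]{BFPS}. If a polytope $Q\subset\R^{s\times s}$ satisfies
\begin{equation}\label{eq:sandwich}
  \COR(s)\subset Q\subset\big\{X:\langle2\diag(a)-aa^T,X\rangle\le2\ \text{ for all }a\in\{0,1\}^s\big\},
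\end{equation}
then $\xc(Q)\ge2^{\Omega(s)}$.

\begin{lemma}\label{lem:features}
Let $T=6s^2$ and $N=s^{14}$, and fix $d_1,\dots,d_s$ with $1\le|d_j|\le2$. For $e=1,\dots,N$, let $\theta_e$ be uniform on $[-T,T]$ and let $\xi_e$ be standard Gaussian in $\R^s$, all independent. Let $F$ be the convex hull of the points $(\tau,u)$ with
\begin{equation}\label{eq:generators}
  \tau\in\{0,1\}^s,\qquad u_e\in\Big\{0,\ \theta_e+\sum_j\xi_{ej}d_j\tau_j\Big\},\quad e=1,\dots,N .
\end{equation}
Then $\xc(F)\ge2^{\Omega(s)}$ with probability tending to one as $s\to\infty$, uniformly in $d$.
\end{lemma}

\begin{proof}
Put $\delta=1/(6s^2)$, $t_e(\tau)=\sum_j\xi_{ej}d_j\tau_j$, and $Y_e(\tau)=\ReLU(\theta_e+t_e(\tau))$. For $i\ne j$, put $\chi_e^{ij}=\sgn(\xi_{ei})\sgn(\xi_{ej})$.

\emph{Expectations.} For every real $t$, integration over $\theta_e$ gives
\[
  4T\,\Ex\,\ReLU(\theta_e+t)=(t+T)^2-\ReLU(|t|-T)^2 .
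\]
We have $\ReLU(|t|-T)\le t^2/(4T)$, and $t_e(\tau)$ is centered Gaussian with variance at most $4s$. At $t=t_e(\tau)$, the subtracted term therefore has expectation at most $3(4s)^2/(16T^2)=\delta/2$. For the main term, symmetry and $\Ex|\xi_{ej}|=\sqrt{2/\pi}$ give
\[
  \Ex\,(t_e(\tau)+T)^2=T^2+\sum_jd_j^2\tau_j,\qquad
  \Ex\big[\chi_e^{ij}(t_e(\tau)+T)^2\big]=\frac4\pi d_id_j\tau_i\tau_j .
\]

\emph{Concentration.} The variables $4TY_e(\tau)$ and $4T\chi_e^{ij}Y_e(\tau)$ are at most $4T(T+|t_e(\tau)|)$ in absolute value, so their sub-Gaussian norms are $O(T^2)$. By Hoeffding's inequality for sub-Gaussian variables \cite[Section~2.6]{Vershynin}, each average over $e$ differs from its mean by more than $\delta/2$ with probability at most $2\exp(-\Omega(N\delta^2/T^4))=2\exp(-\Omega(s^2))$. There are at most $s^22^s$ averages. With probability tending to one, we thus have for all $\tau$ and all $i\ne j$
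\begin{equation}\label{eq:averages}
  \Big|\frac{4T}N\sum_eY_e(\tau)-T^2-\sum_jd_j^2\tau_j\Big|\le\delta,\qquad
  \Big|\frac{4T}N\sum_e\chi_e^{ij}Y_e(\tau)-\frac4\pi d_id_j\tau_i\tau_j\Big|\le\delta .
\end{equation}

\emph{Projection.} Assume \eqref{eq:averages}. Define an affine function $\Psi$ and a linear map $X$ of $(\tau,u)$ by
\[
  \Psi=\frac{4T}N\sum_eu_e-T^2-\sum_jd_j^2\tau_j,\qquad
  X_{jj}=\tau_j,\qquad X_{ij}=\frac{\pi T}{Nd_id_j}\sum_e\chi_e^{ij}u_e\quad(i\ne j).
\]
For a point \eqref{eq:generators}, let $\Delta=\frac{4T}N\sum_e(Y_e(\tau)-u_e)$. Every term of this sum is nonnegative, and for each $\tau$ some choice of $u$ gives $\Delta=0$. Since $\pi/(4|d_id_j|)\le1$, the bounds \eqref{eq:averages} imply
\begin{equation}\label{eq:deficit}
  |\Psi+\Delta|\le\delta,\qquad\|X-\tau\tau^T\|_\infty\le\delta+\Delta,
\end{equation}
where $\|\cdot\|_\infty$ is the largest absolute entry. Distances below refer to this norm.

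Let $Q_0=X(F\cap\{\Psi\ge-\delta\})$. The points with $\Delta=0$ satisfy $\Psi\ge-\delta$, so each $\tau\tau^T$ is within $\delta$ of $Q_0$. Conversely, write any point of $F\cap\{\Psi\ge-\delta\}$ as a convex combination of points \eqref{eq:generators}. By the first bound in \eqref{eq:deficit}, the weighted average of $\Delta$ is at most $2\delta$. By the second, the image of the point is within $3\delta$ of $\COR(s)$.

The polytope $Q=Q_0+[-\delta,\delta]^{s\times s}$ therefore contains $\COR(s)$ and lies within $4\delta$ of it. For binary $a$, the matrix $2\diag(a)-aa^T$ has entries in $\{-1,0,1\}$, and its inner product with $\tau\tau^T$ is $1-(1-a^T\tau)^2\le1$. On $Q$ the inner product is at most $1+4\delta s^2\le2$. Thus \eqref{eq:sandwich} holds, and
\[
2^{\Omega(s)}\le\xc(Q)\le\xc(F)+1+2s^2 .
\]
This proves the lemma.
\qed\end{proof}

\subsection{Finding a Suitable Face}

Lemma~\ref{lem:features} requires small, uniformly distributed offsets $\theta_e$. The offsets $c_e$ in \eqref{eq:twolayer} are instead of order $\sqrt m$, which may be arbitrarily large compared with $R$. We correct them by fixing the remaining second-layer kinks, which selects a face of $P$.

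\begin{lemma}\label{lem:face}
Let Assumption~\ref{ass:random} hold, let $s=\lfloor R^{1/51}\rfloor$, and let $T$ and $N$ be as in Lemma~\ref{lem:features}. There is a randomized procedure that succeeds with probability tending to one as $R\to\infty$, uniformly in the other parameters, and then returns
\begin{enumerate}
\item a set $J\subset K$ of size $s$ with $1\le|d_j|\le2$ for $j\in J$,
\item values $\bar\kappa_j\in\{0,1\}$ for $j\in K\setminus J$, and
\item a set $E_1\subset E$ of size $N$.
\end{enumerate}
Given $d$ and this output, the variables
\[
  \theta_e=c_e+\sum_{j\in K\setminus J}w_{ej}d_j\bar\kappa_j,\qquad\xi_e=(w_{ej})_{j\in J},\qquad e\in E_1,
\]
have the joint distribution in Lemma~\ref{lem:features}.
\end{lemma}

\begin{proof}
Put $N_0=s^{25}$, so that $k_1,k_2\ge R\ge sN_0^2$. We assume throughout that $s$ is large.

Since $\Prob(1\le|d_j|\le2)>0.27$, with probability tending to one at least $k_2/4$ indices $j\in K$ have $1\le|d_j|\le2$. By Markov's inequality, $\|d_U\|_2^2\le sm$ with probability at least $1-1/s$. Condition on a vector $d$ with both properties. Among those indices choose disjoint sets $J$, $K'$, and $K''$ of sizes $s$, $\lceil k_2/8\rceil$, and $144N_0$. The next three steps reveal the weights $w_{ej}$ with $j$ in $U$, $K'$, and $K''$, respectively. Each step is thus based on weights independent of the earlier ones.

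\emph{Step 1: selecting neurons.} The $c_e$ are independent centered Gaussians of variance at most $sm$. Each satisfies $|c_e|\le k_2/N_0$ with probability at least $\frac13\min\{1,k_2/(N_0\sqrt{sm})\}$. The number of such $e$ is binomial with mean at least
\[
\frac{R}{3N_0\sqrt s}\ge\frac{\sqrt s\,N_0}3 .
\]
With probability tending to one there are at least $N_0$ of them. Let $E_0$ consist of the first $N_0$, and put $\mu=(c_e)_{e\in E_0}$. Then $\|\mu\|_2\le k_2/\sqrt{N_0}$.

\emph{Step 2: reducing the offsets.} Process the indices $j\in K'$ in order, and let $y=d_j(w_{ej})_{e\in E_0}$. Call the step \emph{open} if $\|\mu\|_2>8N_0$ when it begins. If the step is open and
\[
  y^T\mu\le-\|\mu\|_2,\qquad\|y\|_2^2\le8N_0,
\]
we \emph{accept} it: we set $\bar\kappa_j=1$ and replace $\mu$ by $\mu+y$. Otherwise we set $\bar\kappa_j=0$.

In an open step, given the past, the first inequality holds with probability at least $0.15$, because $|d_j|\ge1$. The second fails with probability at most $2/N_0$, by Chebyshev's inequality and $|d_j|\le2$. So an open step is accepted with conditional probability at least $1/8$. An accepted step satisfies
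\[
  \|\mu+y\|_2^2\le\|\mu\|_2^2-2\|\mu\|_2+8N_0\le\big(\|\mu\|_2-\tfrac12\big)^2 .
\]
Hence at most $2k_2/\sqrt{N_0}$ steps are accepted, and the expected number of open steps is at most $16k_2/\sqrt{N_0}$.

If $\|\mu\|_2>8N_0$ at the end, then all $|K'|\ge k_2/8$ steps were open. By Markov's inequality, this has probability at most $128/\sqrt{N_0}$. Otherwise at least $N_0/2$ indices $e\in E_0$ satisfy $|\mu_e|\le12\sqrt{N_0}$, and we discard the others.

\emph{Step 3: making the offsets uniform.} Set $\bar\kappa_j=1$ on $K''$ and $\bar\kappa_j=0$ on $K\setminus(J\cup K'\cup K'')$. Given the preceding steps, the $\theta_e$ are independent Gaussians with means $\mu_e$ and a common standard deviation between $12\sqrt{N_0}$ and $24\sqrt{N_0}$. The interval $[-T,T]$ lies within two standard deviations of each mean. The density $f_e$ of $\theta_e$ is therefore at least $\beta=1/(500\sqrt{N_0})$ on this interval.

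Using independent coins, retain $e$ with probability $\beta/f_e(\theta_e)$ if $|\theta_e|\le T$, and discard it otherwise. Each index is retained with overall probability $2T\beta$. Given the retained set, its offsets are independent and uniform on $[-T,T]$. The size of this set is binomial with mean at least $N_0T\beta=\frac6{500}\sqrt s\,N$. With probability tending to one it has at least $N$ elements, and we let $E_1$ consist of the first $N$.

The weights $w_{ej}$ with $j\in J$ were never inspected, so the $\xi_e$ are standard Gaussian and independent of all of the above.
\qed\end{proof}

Combining the three lemmas gives the main result of this section.

\begin{theorem}\label{thm:random}
Let Assumption~\ref{ass:random} hold, let $k=k_1+k_2$, and let $R$ be given by \eqref{eq:R}.
\begin{enumerate}
\item The product formula fails with probability at most $k_1k_2/\sqrt m$. If $k_1,k_2\to\infty$ and $k_1k_2/\sqrt m\to\rho<\infty$, then
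\[
  \Prob\big(\partial\varphi(x^*)=S\big)\to\exp\big(-\sqrt2\,\pi^{-3/2}\rho\big).
\]
\item We have $\Ex\log_2\xc(\partial\varphi(x^*))\le R+\log_2(2k+1)$.
\item With probability tending to one as $R\to\infty$, uniformly in all other parameters,
\[
  \log_2\xc(\partial\varphi(x^*))\ge R^{1/52}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The vectors $d_K$ and $d_U$ are independent, and $\Ex\|d_U\|_2^{-1}\le(\Ex\|d_U\|_2^{-2})^{1/2}=(m-2)^{-1/2}$. Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:meanr}
  \Ex\,r\le\frac{\sqrt2\,k_1k_2}{\pi^{3/2}\sqrt{m-2}}\le\frac{k_1k_2}{\sqrt m}.
\end{equation}
By Proposition~\ref{prop:exact}, the formula fails exactly when $r\ge1$, which proves the first bound. In the stated limit we have $m\to\infty$, and the law of large numbers gives $k_1\alpha\to\sqrt{2/\pi}\,\rho$ and $\alpha\to0$ in probability. Thus $k_1p\to\sqrt2\,\pi^{-3/2}\rho$ in probability. Bounded convergence applied to $\Prob(r=0)=\Ex(1-p)^{k_1}$ completes the first claim.

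By \eqref{eq:twolayer}, $P$ is the convex hull of $2^{k_2}$ boxes, one for each binary choice of $(\kappa_j)_{j\in K}$. The disjunctive formulation and Proposition~\ref{prop:exact} give $\xc(P)\le(2k+1)2^{\min\{r,k_2\}}$. The second claim follows from $r\le k_1$ and \eqref{eq:meanr}.

For the third claim, apply Lemma~\ref{lem:face}. Almost surely all $d_j$ are nonzero, and $0\le\nu_j/d_j\le1$ holds on $P$. The equations $\nu_j=d_j\bar\kappa_j$ for $j\in K\setminus J$ therefore define a face of $P$. This face is generated by the points $\nu(\kappa)$ for which $\kappa$ is binary and agrees with $\bar\kappa$ on $K\setminus J$. By \eqref{eq:twolayer}, its image under
\[
  \nu\mapsto\big((\nu_j/d_j)_{j\in J},\ (\nu_e)_{e\in E_1}\big)
\]
is the polytope $F$ of Lemma~\ref{lem:features}. Hence $\xc(P)\ge2^{\Omega(s)}$ with probability tending to one, where $s=\lfloor R^{1/51}\rfloor$. This event does not involve the auxiliary coins, and Lemma~\ref{lem:gradient} transfers the bound to $\partial\varphi(x^*)$.
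\qed\end{proof}

Taking $k_1=k_2$ and $m=\Theta(n)$ gives the threshold $n^{1/4}$ described in Section~\ref{sec:intro}. The lower bound also holds for any $L\ge2$ if $E$ and $K$ are the kinks of the last two layers. Indeed, the coordinates $\nu_e$ and $\nu_j$ still satisfy \eqref{eq:twolayer}, and we can project away all others.

\section{Conclusions and Future Research}

General position makes local minimality easy to test, but it does not do the same for Clarke stationarity. From two hidden layers on, stationarity has no polynomial-time test unless $\mathrm P=\mathrm{NP}$. Without any complexity assumption, Proposition~\ref{prop:mpcc} and Theorem~\ref{thm:np} rule out polynomial-size MPCCs that express it as strong stationarity at a fixed lifted point. By Theorem~\ref{thm:random}, the size obstruction also appears for Gaussian weights once $R$ is a positive power of the network size. These results support the complementarity approach of \cite{YBL} for a reason other than equivalence: strong stationarity is a more restrictive condition, and a linear program can check it.

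Two questions remain open. Theorem~\ref{thm:random} leaves a gap between $R^{1/52}$ and $R$. We have not optimized the lower bound, which is asymptotic and says nothing at practical widths. The theorem also does not cover trained weights or points returned by a solver, because it relies on the independence in Assumption~\ref{ass:random}. It would be useful to know how many indefinite kinks such points have.

\end{document}
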